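# Stochastic Load Balancing by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

*We give a short proof of the theorem of Goel and Indyk that minimizing the expected makespan of independent exponential jobs, allocated in advance to identical machines, has a polynomial time approximation scheme. If the number of machines is large in terms of the error $\epsilon$, it suffices to sort the jobs by mean and cut the list into intervals. Otherwise it suffices to try a bounded number of allocations. The running time is a fixed polynomial in the input length, multiplied by a factor $2^{2^{O(1/\epsilon^4)}}$.*

## 1 Introduction

When job sizes are known, the load of a machine is one number, and approximation schemes work by rounding such numbers. When the sizes are random, each load is a distribution, and the expected maximum depends on all of these distributions at once. It therefore seems that an approximation scheme must search through a space of distributions. For exponential jobs this search can be avoided.

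We consider the following problem, posed by Kleinberg, Rabani, and Tardos [8].

**Stochastic Load Balancing:** The input consists of $m$ identical machines and the distributions of independent job sizes $X_1,\dots,X_n$. Write $X(S)=\sum_{j\in S}X_j$. Before any size is revealed, we must partition the jobs into sets $J_1,\dots,J_m$ so as to minimize the expected makespan

$$L=\mathbf E\Big[\max_i X(J_i)\Big].$$

The optimum is denoted by $L^*$. Throughout this paper, $X_j$ is exponential with a given rational mean $\lambda_j>0$.

### 1.1 Previous work

Kleinberg *et al.* [8] gave a constant factor approximation for arbitrary distributions, and Gupta *et al.* [6] extended it to unrelated machines. Both use Hui's effective sizes [7], the latter with a parameter that depends on the machine, as ours will.

The main result of Goel and Indyk [5] is a Polynomial Time Approximation Scheme (PTAS) for load balancing with exponential jobs. We know of no other proof of it. They use a dynamic program whose state consists of a set of jobs and the distribution of a makespan, and most of their analysis goes into compressing these two spaces. De *et al.* [4] later gave an efficient PTAS for Poisson jobs. Like them, we treat few and many machines separately, and search for a threshold in the second case.

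Partitioning by sorting and cutting was studied by Chakravarty, Orlin, and Rothblum [3]. Its closest use to ours is by Shabtai, Raz, and Shavitt [10], who sort normal demands by their ratio of variance to mean.

### 1.2 Our Results

We give a self-contained proof of the PTAS for load balancing with exponential jobs. The scheme is deterministic, the means are arbitrary, and $m$ is part of the input. We do not revisit the results of [5] on knapsack, bin packing, or other distributions.

The main point is that, once $m$ exceeds a constant depending on $\epsilon$, some nearly optimal allocation gives every machine an interval of the sorted job list. The proof has two steps. A tangent line bounds the loads of an optimal allocation by shifted exponentials, and Next Fit on the sorted list nearly meets the same bounds. A shortest path computation then replaces the dynamic program of [5], so neither of its two spaces has to be built or compressed.

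Table 1 compares the two proofs. Our exponent does not depend on $\epsilon$, at the price of a doubly exponential constant factor.

| | Goel and Indyk [5] | This paper |
|---|---|---|
| Job sets searched | $(n/\epsilon)^{O(1/\epsilon^5)}$ rounded multisets | Intervals, or unions of $O_\epsilon(1)$ blocks |
| Distributions searched | Truncated, discretized makespans | None |
| Degree of the running time | Grows with $1/\epsilon$ | Absolute constant |

**Table 1. The two schemes for exponential jobs.**

We keep three elementary ideas from [5], and justify each where it is used: few jobs have a large mean, very small jobs act like constants, and loads can be evaluated by convolution.

## 2 The Scheme for Exponential Jobs

Number the jobs so that $\lambda_1\ge\dots\ge\lambda_n$. We may assume that $m\le n$ and that $1/\epsilon$ is a positive integer. Write $x^+=\max(x,0)$, and put

$$\Lambda=\sum_j\lambda_j,\qquad u=\epsilon\Lambda/m,\qquad K=3^{64/\epsilon^4}.$$

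The algorithm builds a list of candidate allocations and returns the one with the smallest expected makespan.

**Few machines ($m<4K/\epsilon$).** Call a job *tiny* if its mean is below $\eta=u^2/\Lambda$. Glue the tiny jobs greedily into blocks of total mean below $2\eta$, so that at most one block has mean below $\eta$. Every other job is a block by itself. There are at most $\Lambda/\eta+1=m^2/\epsilon^2+1$ blocks, and every allocation of the blocks is a candidate.

**Many machines ($m\ge4K/\epsilon$).** There is one candidate for each multiple $T$ of $u$ in $[0,8\Lambda]$. Give jobs $1,\dots,K$ a machine each. Cut the list $K+1,\dots,n$ into possibly empty intervals $I_1,\dots,I_{m-K}$, one for each remaining machine, so as to minimize the *excess*

$$\sum_i\mathbf E\,(X(I_i)-T)^+ .$$

This is a shortest path problem, in which a node records how many jobs and how many machines have been used.

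**Theorem 2.1** *For independent exponential jobs on identical machines, this algorithm finds an allocation with $L\le(1+11\epsilon)L^*$. Its running time is $2^{2^{O(1/\epsilon^4)}}$ times a fixed polynomial in the input length.*

For the analysis, choose the unit of size so that $L^*=1$. Then $1\le\Lambda\le m$, and hence $\eta\le u\le\epsilon$. We show next that each minimization in the algorithm can be carried out to within an additive $\epsilon$. Sections 3 and 4 show that, even with this error, some candidate has $L\le1+10\epsilon$. The final choice among candidates loses one more $\epsilon$, which gives the theorem.

**The running time.** Let $g=u/(3n)$ and $N=(\Lambda/g)^2=(3nm/\epsilon)^2$. Round each $X_j$ down to the grid $\{0,g,\dots,Ng\}$. The expected loss is at most
$$g+\lambda_je^{-Ng/\lambda_j}\le g+\Lambda^2/(Ng)=2g.$$
Approximate the probability of each nonzero grid point from below to within $N^{-2}$, using $O(\log N)$ bits, and move the missing mass to $0$. This loses at most another $g$.

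The makespan and $\sum_i(X(I_i)-T)^+$ are nondecreasing and 1-Lipschitz in each job size. Rounding therefore lowers their expectations by an amount between $0$ and $3ng\le\epsilon$, so a minimizer for the rounded jobs is within $\epsilon$ of the true minimum. For the rounded jobs we compute both expectations exactly, by convolving distributions and multiplying distribution functions. This takes time polynomial in the input length and $1/\epsilon$. The number of candidates is at most $m^{m^2/\epsilon^2+1}\le 2^{2^{O(1/\epsilon^4)}}$ for few machines, and $8m/\epsilon+1$ for many.

## 3 Load Balancing with Few Machines

This case combines the usual gluing of small jobs (see [1]) with a variance bound.

**Theorem 3.1** *Some allocation of the blocks has $L\le1+4\epsilon$.*

**Proof:** In any allocation, let $Y_i$ be the load of the tiny jobs on machine $i$. Replacing the tiny jobs by their means changes $L$ by at most

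$$\mathbf E\max_i|Y_i-\mathbf EY_i|\le\Big(\sum_i\mathbf{Var}\,Y_i\Big)^{1/2}=\Big(\sum_{j\text{ tiny}}\lambda_j^2\Big)^{1/2}\le\sqrt{\eta\Lambda}\le\epsilon .$$

Remove the tiny jobs from an optimal allocation. Put them back one block at a time, each on a machine where $\mathbf EY_i$ is still below its original value. Such a machine exists while a block remains, and no $\mathbf EY_i$ ends more than $2\eta$ above its original value. Applying the displayed bound to both allocations gives $L\le1+2\epsilon+2\eta$. $\square$

## 4 Load Balancing with Many Machines

**Theorem 4.1** *If $m\ge4K/\epsilon$, some candidate has $L\le1+10\epsilon$.*

We prove this through three lemmas. Write $Y\le_{\rm sd}Z$ if $\mathbf{Pr}[Y>x]\le\mathbf{Pr}[Z>x]$ for all $x$, and let $\xi$ be exponential with mean 1.

Fix an optimal allocation. Let $M$ be its makespan, and let $S_i$ be the set of jobs $j>K$ that it puts on machine $i$. By continuity there is a $t>0$ with

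$$\mathbf E\,(t-M)^+=\epsilon,\qquad\text{that is,}\qquad\mathbf E\max(t,M)=1+\epsilon. \tag{1}$$

In particular $t\le2$. The algorithm does not need to know $t$, or any other quantity defined in this section.

### 4.1 Obtaining shifted exponential bounds

The first lemma is a special case of a classical fact about increasing hazard rates [2].

**Lemma 4.1** *If $Y$ is a nonempty sum of independent exponential variables, then $-\ln\mathbf{Pr}[Y>x]$ is convex on $\mathbb R$.*

**Proof:** For one variable of mean $\lambda$ the function is $x^+/\lambda$. Suppose the claim holds for $G(x)=\mathbf{Pr}[Y>x]$, and add an independent exponential $X$ of mean $\lambda$. The new tail is

$$F(x)=\mathbf E\,G(x-X)=\frac1\lambda\int_{-\infty}^xe^{-(x-y)/\lambda}G(y)\,dy,$$

so $(-\ln F)'=(1-G/F)/\lambda$. Since $-\ln G$ is convex, $F(x)/G(x)=\mathbf E[G(x-X)/G(x)]$ is nondecreasing in $x$. Hence so is $(-\ln F)'$. $\square$

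**Lemma 4.2** *There are numbers $a_i\in[0,2]$ and $b_i\in(0,\epsilon^2/2]$ such that*

$$X(S_i)\le_{\rm sd}a_i+b_i\xi\quad\text{for all }i,\qquad\text{and}\qquad\sum_i\mathbf E\,(a_i+b_i\xi-t)^+\le\epsilon .$$

**Proof:** If $S_i$ is empty, take $a_i=0$ and $b_i=\epsilon^2/(2m)$. Such machines contribute at most $\epsilon/2$ to the sum in total.

Otherwise let $Y=X(S_i)$, $\mu=\mathbf EY\le1$, and $s=\epsilon^2/8$. Since

$$1\ge\mathbf E\max(X_1,\dots,X_K)\ge\lambda_K\Big(1+\frac12+\dots+\frac1K\Big)\ge\lambda_K\ln K\ge\lambda_K/s^2,$$

we have $\mathbf{Var}\,Y\le\lambda_K\mu\le s^2$. As $Y\le M$, equation (1) gives $\epsilon\le\mathbf E(t-Y)^+\le(t-\mu)^++s$, and so $t\ge\mu+2s$.

By Chebyshev's inequality, the convex function $H(x)=-\ln\mathbf{Pr}[Y>x]$ rises by at least $\ln3>1$ between $\mu-2s$ and $\mu+2s$. Its tangent at $t$ therefore has slope at least $1/(4s)=2/\epsilon^2$. Write this tangent as $(x-a_i)/b_i$, so that $0<b_i\le\epsilon^2/2$. Since $H(0)=0$ and $H(t)\ge0$, we have $0\le a_i\le t$.

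Convexity gives $H(x)\ge(x-a_i)^+/b_i$, which says that $Y\le_{\rm sd}a_i+b_i\xi$. Equality holds at $x=t$, so

$$\mathbf E\,(a_i+b_i\xi-t)^+=b_ip_i,\qquad\text{where }p_i=\mathbf{Pr}[X(S_i)>t].$$

Finally, (1) and independence give

$$\epsilon\le t\,\mathbf{Pr}[M\le t]\le2\prod_i(1-p_i)\le2e^{-\sum_ip_i}.$$

Thus $\sum_ip_i\le\ln(2/\epsilon)\le1/\epsilon$, and $\sum_ib_ip_i\le\epsilon/2$. $\square$

### 4.2 Obtaining intervals

Number the machines so that $b_1\ge\dots\ge b_m$. The idea is that the machines allowed the heaviest tails should receive the longest jobs. Each machine also takes a little more than its share, and this frees $K$ machines.

**Lemma 4.3** *If $m\ge4K/\epsilon$, the list $K+1,\dots,n$ can be cut into intervals $I_1,\dots,I_{m-K}$ such that*

$$X(I_i)\le_{\rm sd}a_i+3\epsilon+(1+\epsilon)b_i\xi .$$

**Proof:** Put $\theta_i=1/((1+\epsilon)b_i)$. The *effective size* of job $j$ on machine $i$ is

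$$w_i(j)=\frac1{\theta_i}\ln\mathbf E\,e^{\theta_iX_j}=\lambda_j\,\phi(\theta_i\lambda_j),\qquad\text{where }\phi(x)=\sum_{k\ge0}\frac{x^k}{k+1}.$$

It may be infinite, and it is nondecreasing in $i$ and in $\lambda_j$. By independence, the sum $w_i(S)=\sum_{j\in S}w_i(j)$ equals $\theta_i^{-1}\ln\mathbf E\,e^{\theta_iX(S)}$. Let $U_i=S_i\cup\dots\cup S_m$. We need two properties.

(a) *Among jobs with $w_{i+1}(j)<\infty$, the ratio $w_{i+1}(j)/w_i(j)$ is nondecreasing in $\lambda_j$.* Indeed, $\phi(e^y)$ is a sum of log-convex functions of $y$, so $\ln\phi(e^y)$ is convex. The logarithm of the ratio is its increment over an interval of fixed length starting at $\ln(\theta_i\lambda_j)$.

(b) *We have $w_i(S_i)\le a_i+\epsilon$, and $w_i(j)\le\epsilon$ for all $j\in U_i$.* Since $\phi(x)\le1/(1-x)$ for $0\le x<1$, a job of mean $b_i$ has effective size at most $b_i(1+\epsilon)/\epsilon\le\epsilon$ on machine $i$. The first claim now follows from $X(S_i)\le_{\rm sd}a_i+b_i\xi$. For the second, let $j\in S_k$ with $k\ge i$. Comparing the tails of $X_j$ and $a_k+b_k\xi$ at infinity shows $\lambda_j\le b_k$, so $w_i(j)\le w_k(j)\le\epsilon$.

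Now run Next Fit. Start with the list $R_1=(K+1,\dots,n)$. Let $I_i$ be the longest prefix of $R_i$ with $w_i(I_i)\le a_i+3\epsilon$, and let $R_{i+1}$ be the rest. Markov's inequality for $e^{\theta_iX(I_i)}$ gives

$$\mathbf{Pr}[X(I_i)>a_i+3\epsilon+x]\le e^{-\theta_ix},$$

which is the required domination. It remains to show that $m-K$ machines exhaust the list.

Suppose they do not. We prove by induction on $i\le m-K+1$ that

$$w_i(U_i)-w_i(R_i)\ge(i-1)\epsilon,\qquad\text{and}\qquad w_i(j)\le\epsilon\ \text{ for all }j\in R_i. \tag{2}$$

For $i=1$ this holds by (b), because $R_1=U_1$. Assume (2) for some $i\le m-K$, and write $U=U_{i+1}$ and $R=R_{i+1}$. Machine $i$ refused a job of effective size at most $\epsilon$, so $w_i(I_i)\ge a_i+2\epsilon\ge w_i(S_i)+\epsilon$. Hence

$$w_i(U)-w_i(R)\ge i\epsilon .$$

In particular $U\setminus R$ is nonempty. Let $\ell$ be its last job. Since $R$ is a suffix of the sorted list, all its jobs come after $\ell$, so $w_{i+1}(j)\le w_{i+1}(\ell)\le\epsilon$ for $j\in R$. Put $r=w_{i+1}(\ell)/w_i(\ell)\ge1$. By (a), we have $w_{i+1}\ge rw_i$ on $U\setminus R$ and $w_{i+1}\le rw_i$ on $R\setminus U$. The jobs common to $U$ and $R$ cancel, so

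$$w_{i+1}(U)-w_{i+1}(R)\ge r\,\big(w_i(U)-w_i(R)\big)\ge i\epsilon .$$

This completes the induction. At $i=m-K+1$ the list $R_i$ is nonempty, so (2) and (b) give

$$(m-K)\epsilon<w_i(U_i)\le\sum_{k=i}^m w_k(S_k)\le3K,$$

contradicting $m\ge4K/\epsilon$. $\square$

We can now bound the cost of a candidate.

**Proof of Theorem 4.1:** Since $u\le\epsilon$ and $t+6\epsilon\le8\le8\Lambda$, the algorithm tries some $T\in[t+5\epsilon,\,t+6\epsilon]$. This value satisfies $T\ge(1+\epsilon)t+3\epsilon$. By Lemmas 4.3 and 4.2, there are intervals with excess

$$\sum_i\mathbf E\,(X(I_i)-T)^+\le(1+\epsilon)\sum_i\mathbf E\,(a_i+b_i\xi-t)^+\le2\epsilon .$$

The intervals $I'_i$ that the algorithm computes for $T$ therefore have excess at most $3\epsilon$. For every outcome of the job sizes, each of $X_1,\dots,X_K$ is at most $M$. So the makespan of this candidate is at most

$$\max(T,M)+\sum_i\big(X(I'_i)-T\big)^+ .$$

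By (1), its expectation is at most $(1+\epsilon)+6\epsilon+3\epsilon=1+10\epsilon$. $\square$

Together with Theorem 3.1, this proves Theorem 2.1.
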